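# Trek Lags Determine the Hidden Confounders of Feedback-Free Time Series with Multiple, Separated Time Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We study window causal graph discovery when the mechanisms are unknown and any finite number of series are hidden. We prove that the trek lags of the observed series determine the number of hidden confounders, all links among confounders and observed series, and the lags of these links, up to a shift of each hidden clock. Three graph conditions are needed. There is no feedback between distinct series. Adjacent series are joined at two or more lags. The lags are *separated*, meaning that trek lags satisfy no accidental three-term relation, which holds with high probability for random lags from a long enough range. Without the second condition, the result holds up to two explicit reductions that trek lags cannot detect. The reconstruction takes time polynomial in the numbers of series and trek lags. Under faithfulness and without self-links, it needs $O(d^2\Delta)$ unconditional independence tests, where $d$ is the number of observed series and $\Delta$ bounds the lag of a path. We also give a finite-sample guarantee for autocorrelated series with bounded Lipschitz mechanisms, fading memory and a minimum dependence at trek lags.

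## 1 Introduction

Constraint-based causal discovery assumes no functional form, but it usually says little about what is unobserved. With hidden series present, the standard methods return an equivalence class of graphs over the observed variables. They do not say how many confounders there are or how these influence one another.

Xia *et al.* [2025] learn window causal graphs with multiple time lags from quadratically many conditional independence tests. Their method prunes its tests using the *minimum trek lag* of each pair of series. They point out that its large conditioning sets can be unreliable, and they leave latent confounders and contemporaneous links open.

We ask what the set of *all* trek lags reveals. The answer is that, in feedback-free systems with separated lags, multiple time lags expose the network of confounders itself. For example, take any acyclic network of hidden series, let each drive the same two observed series, and give every connection two lags. If the lags are separated, the trek lags of those two series determine the whole network. In the corresponding static model, the two observed variables satisfy no independence constraint at all.

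Our **theoretical contributions** concern feedback-free graphs with separated lags, and identification is within that class.

1. The trek lags determine the *core* of the reduced graph, which consists of the observed series, the confounders and their lagged links (Theorem 1). No tree structure, sparsity or bound on the number of hidden series is assumed. Observed series may cause hidden ones.
2. When every hidden series is a confounder, we characterize exactly when two graphs have the same trek lags (Corollary 1).
3. Under the statistical assumptions of Section 6, quadratically many unconditional tests supply the required input (Theorems 2 and 3).

Contemporaneous links are allowed whenever the lags remain separated.

## 2 Preliminaries

Paths are directed and may have no edges. Every vertex is its own ancestor. Degrees count parallel edges, and a *source* is a vertex of in-degree zero.

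**Definition 1** *(Lag graph).* A lag graph $G$ is a finite acyclic directed multigraph on $n$ series, with a lag $\ell_e\in\mathbb Z_{\ge0}$ on each edge and a set $O$ of $d$ observed series. It describes a stationary process

$$X^v_t=F_v\big(X^v_{t-1},\ (X^u_{t-\ell_e})_{e:u\to v},\ \epsilon^v_t\big),\tag{1}$$

whose noise variables are mutually independent and identically distributed over time.

Thus $G$ is the window causal graph without its self-links, and parallel edges are multiple time lags. We discard series that have no path to $O$. To record the observations, we attach to each $p\in O$ a *leaf* $\bar p$ by an edge $p\to\bar p$ of lag zero. From now on, graphs include their leaves, and "series" means a vertex that is not a leaf.

**Definition 2** *(Trek lag).* A *trek* from $a$ to $b$ is a pair of paths $(\alpha,\beta)$ that start at a common vertex, the *top*, and end at $a$ and $b$ respectively. Its lag is $\ell(\beta)-\ell(\alpha)$, where $\ell$ sums the lags along a path. The set of lags of treks from $\bar p$ to $\bar q$ is $\mathcal L_{pq}$.

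Unlike Xia *et al.* [2025], we allow negative lags and $p=q$, and a trek may pass through $p$ or $q$.

**Definition 3** *(Core).* A series is *core* if it carries a leaf, or if it has two paths to leaves that share only their first vertex. A hidden core series is a *confounder*. A *link* is a path between two distinct core series with no core series in its interior. The graph $\operatorname{core}(G)$ consists of the core series, one edge of lag $\ell(\sigma)$ for each link $\sigma$, and the leaves with their edges.

The remaining hidden series only mediate links or add noise to a single core series (Lemma 5).

**Definition 4** *(Reduction and shift).* Consider two moves.

- *Contraction.* If $e:a\to b$ is the only edge into a series $b$, delete $e$ and $b$. Let the out-edges of $b$ leave from $a$ instead, and add $\ell_e$ to their lags.
- *Pruning.* Delete a source that has exactly one out-edge, unless that edge enters a leaf.

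A graph is *reduced* if neither move applies. A *reduction* of $G$ is a reduced graph obtained from $G$ by these moves. A *shift* replaces the lag of each edge $a\to b$ by $\ell_e+s_b-s_a$, where $s$ vanishes on leaves. Shifted lags may be negative.

**The benefit of multiple time lags.** Shifts do not change trek lags, and neither do the two moves (Lemma 2). If every pair of adjacent series is joined at two or more lags, then $G$ is already reduced.

## 3 Related Works

Constraint-based methods for confounded time series return partial ancestral graphs over an observed window [Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020; Gerhardus, 2024]. SyPI [Mastakouri *et al.*, 2021] uses the lags of collider-free paths to select the causes of a target, and its necessary conditions assume single-lag dependencies. Gerhardus *et al.* [2023] compute, from a given graph, the lags at which two series have a common ancestor. We study the inverse problem.

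For independent samples, unconditional independences give coarse information about a graph [Textor *et al.*, 2015]. Latent causes can then be described by clique covers [Markham and Grosse-Wentrup, 2020].

Hidden structure can be recovered in minimal polytrees [Etesami *et al.*, 2016; Sepehr and Materassi, 2019]. The closest work to ours is that of Salehkaleybar *et al.* [2018]. In linear first-order autoregressions, they estimate the lengths of latent paths and reconstruct the hidden network under tree assumptions. They also show that finding a smallest network consistent with such lengths is NP-hard in general.

Other linear methods identify coefficients under confounding, using non-Gaussian noise [Geiger *et al.*, 2015] or the lag structure of a known graph [Hochsprung *et al.*, 2025]. Our result needs neither linearity nor a tree, and the graph is unknown. It needs separated lags instead.

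Several ideas come from elsewhere. We use treks in the sense of Sullivant *et al.* [2010]. That incommensurate edge lengths can reveal a graph is known from inverse spectral theory [Gutkin and Smilansky, 2001; Kurasov and Nowaczyk, 2005], where the data are a Laplacian spectrum. Lemma 3 uses the universal ambient group construction of additive combinatorics [Tao and Vu, 2006]. Building hidden vertices from the bottom up resembles recursive grouping in latent trees [Choi *et al.*, 2011].

## 4 Method

The method has two phases. The first converts trek lags into vectors. The second repeatedly removes a last series and computes the trek vectors of its parents, whether or not they are observed.

**Terminology notation:**

T1. A path is identified with its indicator vector in $\mathbb Q^E$, where $E$ is the edge set. The lag $\ell$ extends linearly to $\mathbb Q^E$. So does the *boundary* $\partial$, given on an edge $a\to b$ by $\mathbf 1_b-\mathbf 1_a$.

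T2. The *vector* of a trek $(\alpha,\beta)$ is $\beta-\alpha$. The set of vectors of treks from $a$ to $b$ is $\mathcal T(a,b)$, and $\mathcal T_{pq}=\mathcal T(\bar p,\bar q)$. Note that $\mathcal T(b,a)=-\mathcal T(a,b)$ and $0\in\mathcal T(a,a)$.

T3. For an integer $\omega\ge0$, the graph is **$\omega$-separated** if, for all $p,q,r\in O$ and all $f\in\mathcal T_{pq}$, $g\in\mathcal T_{qr}$, $h\in\mathcal T_{pr}$,

$$f+g\ne h\quad\Longrightarrow\quad|\ell(f)+\ell(g)-\ell(h)|>6\omega .$$

T4. For a finite set $P$ of vectors, let $\operatorname{AP}(P)=\{g: f-g,\,f,\,f+g\in P\text{ for some }f\}$. The set $P$ is **centered at $c$** if $c\in P$ and $P-c=c-P$. A center is unique, since it is the average of $P$.

T5. $G_Y$ is the subgraph induced by the ancestors of a vertex set $Y$.

**General assumptions:**

A1. $G$ is a lag graph. In particular, there is no feedback between distinct series.

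A2. $G$ is $\omega$-separated.

A3. We are given $\omega$ and finite sets $\widehat{\mathcal L}_{pq}\subset\mathbb Z$ such that each element of either $\widehat{\mathcal L}_{pq}$ or $\mathcal L_{pq}$ is within $\omega$ of an element of the other.

Exact trek lags correspond to $\omega=0$. Section 6 derives A3 from data. The first lemma shows that A2 is typical when the lags have enough room.

**Lemma 1.** *Let $K=\sum_{p,q,r}|\mathcal T_{pq}||\mathcal T_{qr}||\mathcal T_{pr}|$. Fix the lags on any set of edges that includes the leaf edges and contains no undirected cycle. Draw all other lags independently and uniformly from $\{1,\dots,\tau\}$. Then A2 fails with probability at most $(12\omega+1)K/\tau$.*

*Proof.* A nonzero vector $f+g-h$ as in T3 is integral and has zero boundary. Its support therefore contains an undirected cycle, and hence an edge with a random lag. Given all other lags, at most $12\omega+1$ values of this lag give $|\ell(f+g-h)|\le6\omega$. Take a union bound. □

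The fixed lags may be zero. In a polytree, every choice of lags is separated. If degrees and path lengths are bounded, then $K=O(d)$.

**Lemma 2.** *Contraction and pruning preserve all sets $\mathcal L_{pq}$ and preserve $\omega$-separation.*

*Proof.* Consider vectors whose boundary is supported on leaves. The coordinate of a contracted edge $a\to b$ equals the sum of the coordinates on the out-edges of $b$. The coordinate of a pruned edge is zero. In both cases, dropping that coordinate is an injective linear map that preserves lags.

This map sends $\mathcal T_{pq}$ onto the new $\mathcal T_{pq}$. Indeed, a trek with top $b$ has the same vector as its extension to top $a$. A trek from a pruned source has the same vector as the trek from its child. All other treks correspond directly. □

For the rest of this section we may therefore **assume that $G$ is reduced**.

**Lemma 3.** *(a) For any vertex set $Y$, the sets $\mathcal T(x,y)$ with $x,y\in Y$ span the space of vectors that are supported on $G_Y$ and have boundary supported on $Y$.*

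*(b) Under A1–A3, one can compute in polynomial time the images of all sets $\mathcal T_{pq}$ under a single injective linear map on their span. Each vector comes with an estimate of its lag that is accurate to within $\omega$.*

*Proof.* (a) These trek vectors lie in the stated space. For each vertex $v$ of $G_Y$, fix a path $\gamma_v$ from $v$ to $Y$, trivial if $v\in Y$. For an edge $e:a\to b$, the vector $t_e=e+\gamma_b-\gamma_a$ is a trek vector between vertices of $Y$. Every $f$ in the space satisfies

$$\sum_e f_e t_e=f+\sum_v(\partial f)_v\gamma_v=f.$$

(b) Taking $r=q$ and $g=0$ in T3 shows that distinct vectors of $\mathcal T_{pq}$ have lags more than $6\omega$ apart. So two elements of $\widehat{\mathcal L}_{pq}$ approximate the same vector exactly when they differ by at most $2\omega$. Keep one element of each cluster, and call it $\hat\ell(f)$. For triples as in T3, A2 gives

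$$f+g=h\iff|\hat\ell(f)+\hat\ell(g)-\hat\ell(h)|\le3\omega .$$

Let $U$ be the rational vector space with a generator $[p,q,f]$ for each cluster, and a relation $[p,q,f]+[q,r,g]=[p,r,h]$ whenever $f+g=h$. Gaussian elimination computes coordinates for the generators. It remains to show that the linear map $[p,q,f]\mapsto f$ is injective on $U$.

Write $\langle\alpha,\beta\rangle$ for the generator of a trek between leaves. For three paths from one vertex to leaves,

$$\langle\alpha,\beta\rangle+\langle\beta,\beta'\rangle=\langle\alpha,\beta'\rangle .$$

In particular $\langle\alpha,\alpha\rangle=0$. Also $\langle e\alpha,e\beta\rangle=\langle\alpha,\beta\rangle$, since the two treks have the same endpoints and vector.

Take the paths $\gamma_v$ of part (a), with $Y$ the set of leaves. Define a linear map $\psi:\mathbb Q^E\to U$ by $\psi(e)=\langle\gamma_a,e\gamma_b\rangle$ for $e:a\to b$. We claim that $\psi(\alpha)=\langle\gamma_a,\alpha\rangle$ for every path $\alpha$ from $a$ to a leaf. This holds for trivial paths, and inductively

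$$\psi(e\alpha)=\langle\gamma_a,e\gamma_b\rangle+\langle e\gamma_b,e\alpha\rangle=\langle\gamma_a,e\alpha\rangle .$$

Hence $\psi(\beta-\alpha)=\langle\alpha,\beta\rangle$, so $\psi$ is a left inverse. □

All later operations commute with injective linear maps, so we treat the trek vectors as known.

The next lemma recovers the treks from a series to itself out of its treks to a descendant. This is what allows a hidden series to be treated as if it were observed.

**Lemma 4.** *For all series $a,b$, we have $\operatorname{AP}(\mathcal T(a,b))\subseteq\mathcal T(a,a)\cap\mathcal T(b,b)$. If $a$ is an ancestor of $b$, then $\operatorname{AP}(\mathcal T(a,b))=\mathcal T(a,a)$.*

*Proof.* Let $f,f\pm g\in\mathcal T(a,b)$. Add a vertex $\infty$ and two distinct edges $a\to\infty$ and $b\to\infty$, and extend the two sides of every trek along them. Then $g$ vanishes on the new edges. Trek vectors have entries in $\{0,\pm1\}$, so $f$ and $g$ have disjoint supports.

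Fix a topological order that ends in $\infty$. A *cut* is the set of edges leaving a proper initial segment of this order. Either both sides of a trek have exactly one edge in a given cut, or neither has any. So on each cut, a trek vector has coordinate sum zero and at most two nonzero entries. Apply this to $f$ and to $f+g$. If both $f$ and $g$ were nonzero on a cut, each would have at least two nonzero entries there, and $f+g$ would have at least four. Hence **no cut meets both supports**.

Write $f+g=\beta-\alpha$. Between consecutive common vertices, $\alpha$ and $\beta$ either share one edge or form a *bubble*, that is, two segments with no common edge or interior vertex. The edges of the bubbles make up the support of $f+g$.

Each cut between the ends of a bubble contains one edge from each of its sides. Two consecutive such cuts share one of these edges, because the vertex between them lies on at most one side. Therefore each bubble lies wholly in the support of $f$ or wholly in the support of $g$. The last bubble contains the new edges, so it belongs to $f$.

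Reroute $\alpha$ along $\beta$ in every bubble of $g$. The resulting path $\alpha'$ still ends with $a\to\infty$, and $\alpha'-\alpha=g$. Thus $g\in\mathcal T(a,a)$, and by symmetry $g\in\mathcal T(b,b)$.

Finally, let $\gamma$ be a path from $a$ to $b$. Appending $\gamma$ to the second side of a trek shows that $\gamma+\mathcal T(a,a)\subseteq\mathcal T(a,b)$. So $\gamma$ and $\gamma\pm g$ lie in $\mathcal T(a,b)$ for every $g\in\mathcal T(a,a)$. □

We now describe one removal step. Call a set $S$ of series a *frontier* if every source of $G_S$ outside $S$ has at least two out-edges in $G_S$. Let $C(S)$ consist of $S$ and of all vertices that have two paths to $S$ sharing only their first vertex.

Since $G$ is reduced, the set $S_0$ of series that carry leaves is a frontier, and $C(S_0)$ is the set of core series. No $G_S$ has a vertex of in-degree one, because $G_S$ contains all in-edges of its vertices.

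Call $u\in S$ *last* if it has no path to $S-u$. By acyclicity, every nonempty $S$ has a last element. For such a $u$, define:

- the *block* $B$, the set of vertices of $G_S$ with no path to $S-u$;
- the *entries*, the paths ending at $u$ whose first vertex, and no other, lies outside $B$;
- the set $S'$, consisting of $S-u$ and the first vertices of all entries.

**Lemma 5.** *If $S$ is a frontier and $u$ is last, then $S'$ is a frontier, $G_{S'}=G_S-B$, $B\cap C(S)=\{u\}$ and $C(S')=C(S)-u$. The entries are exactly the paths from $C(S)-u$ to $u$ with no interior vertex in $C(S)$.*

*Proof.* No edge of $G_S$ leaves $B$, and every path from $B$ to $S$ ends at $u$. So $B\cap C(S)=\{u\}$. Every vertex of $G_S-B$ is an ancestor of $S-u$, so $G_{S'}=G_S-B$. Any vertex outside $B$ with an edge into $B$ belongs to $S'$. Thus the sources outside $S'$ keep all their out-edges, and $S'$ is a frontier.

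The first vertex of an entry has a path to $u$ through $B$ and a path to $S-u$ outside $B$. Hence $S'\subseteq C(S)$. Together with $B\cap C(S)=\{u\}$, this proves the claim about entries.

Let $v\in C(S)\setminus S$. At most one of its two paths ends at $u$. Stopping that path just before it enters $B$ shows that $v\in C(S')$.

Conversely, let $v\in C(S')\setminus S'$ and suppose that $v\notin C(S)$. By Menger's theorem, some vertex $c\ne v$ meets every path from $v$ to $S$. One of the two paths from $v$ to $S'$ avoids $c$. Its endpoint lies in $C(S)$, so it can be continued to $S$ avoiding $c$. This is a contradiction. □

The algorithm cannot name hidden vertices directly. It works with *probes*. A probe $i$ is a path $\pi_i$ from a series $w_i$ to a leaf. The *table* of two probes is

$$D_{ij}=\mathcal T(w_i,w_j)+\pi_j-\pi_i .\tag{2}$$

Every table is a subset of some $\mathcal T_{pq}$. Only the tables are stored, and the paths themselves are unknown. The next lemma decides whether two probes start at the same series.

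**Lemma 6.** *Suppose the starting series of a family of probes form a frontier $S$. Then $w_i=w_j$ if and only if there is a vector $c$ such that*

$$D_{kj}=D_{ki}+c\quad\text{for every probe }k.\tag{3}$$

*In that case $c=\pi_j-\pi_i$.*

*Proof.* If $w_i=w_j$, then (3) holds with $c=\pi_j-\pi_i$. No other $c$ works, since $D_{ii}$ is finite and nonempty.

Suppose (3) holds with $a=w_i\ne b=w_j$. Then, for some vector $c'$,

$$\mathcal T(k,b)=\mathcal T(k,a)+c'\quad\text{for all }k\in S.\tag{4}$$

By symmetry, assume that $b$ is not an ancestor of $a$. Taking $k=a$ gives $\mathcal T(a,b)=\mathcal T(a,a)+c'$, so $c'\in\mathcal T(a,b)$. Taking $k=b$ then gives $\mathcal T(b,b)=\mathcal T(a,a)$.

Each vector of $\mathcal T(a,b)$ equals $1$ on exactly one in-edge of $b$ and $0$ on the others. The vectors of $\mathcal T(a,a)$ vanish on all these edges. So all treks from $a$ to $b$ enter $b$ by the same edge $e$.

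Since no in-degree is one, $b$ has another in-edge $e'$, and $c'_{e'}=0$. Let $s$ be a source that is an ancestor of the tail of $e'$. It is not an ancestor of $a$, for otherwise a trek from $a$ to $b$ would use $e'$.

*Case 1: $s$ has a path to some $k\in S$ that avoids $b$.* Then some vector of $\mathcal T(k,b)$ equals $1$ on $e'$. But $e'$ lies on no path to $a$, so every vector of $\mathcal T(k,a)+c'$ is at most $0$ on $e'$. This contradicts (4).

*Case 2: every path from $s$ to $S$ meets $b$.* Then $s\notin S$, so $s$ has two out-edges in $G_S$, and both extend to paths to $b$. Hence some vector of $\mathcal T(b,b)$ is nonzero on an out-edge of $s$. No vector of $\mathcal T(a,a)$ is, which contradicts $\mathcal T(b,b)=\mathcal T(a,a)$. □

Next we recognize a last series and its entries. For $u\in S$, let $L_u$ be the span of the sets $\mathcal T(k,k')$ with $k,k'\in S-u$. The *classes at $u$* are the congruence classes of $\bigcup_{k\in S-u}\mathcal T(k,u)$ modulo $L_u$.

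**Lemma 7.** *Let $S$ be a frontier. A series $u\in S$ fails to be last if and only if there is exactly one class at $u$ and $\mathcal T(u,u)\subseteq L_u$. If $u$ is last, the classes correspond bijectively to the entries. The class of an entry $\sigma$ that starts at $w$ meets $\mathcal T(k,u)$ in $\mathcal T(k,w)+\sigma$.*

*Proof.* By Lemma 3(a), $L_u$ consists of the vectors on $G_{S-u}$ with boundary supported on $S-u$.

If $u$ is not last, then $G_{S-u}=G_S$ and some $\mathcal T(k,u)$ with $k\ne u$ is nonempty. The difference of two vectors from such sets has boundary supported on $S-u$, so there is one class. The vectors of $\mathcal T(u,u)$ have zero boundary, so they lie in $L_u$.

Let $u$ be last, and let $E_B$ be the set of edges with head in $B$. Then $G_{S-u}$ has all edges of $G_S$ except those in $E_B$. In a trek from $k\in S-u$ to $u$, the side ending at $k$ avoids $B$, and the other side ends with a unique entry $\sigma$. The restriction of the trek vector to $E_B$ is $\sigma$. So two such vectors are congruent exactly when their entries agree. Every entry occurs, since its first vertex has a path to $S-u$. This gives the bijection and the formula.

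Finally, suppose there is exactly one entry. Then $u$ has a second in-edge that is not on it. All ancestors of the tail of this edge lie in $B$, since otherwise there would be another entry. A source among these ancestors lies outside $S$, so it has two distinct paths to $u$. Their difference is a nonzero vector of $\mathcal T(u,u)$ supported on $E_B$, and hence it is not in $L_u$. □

These tests can be run on tables. Given one probe $\pi_x$ for each $x\in S$, the linear map

$$f\longmapsto\Big(f+\sum_{x\in S}(\partial f)_x\pi_x,\ \partial f\Big)\tag{5}$$

is injective on vectors with boundary supported on $S$. It sends $\mathcal T(x,y)$ to the known set $D_{xy}\times\{\mathbf 1_y-\mathbf 1_x\}$.

**Lemma 8.** *Let $S$ be a frontier with one probe per series and known tables, and let $u$ be last. Replace the probe of $u$ by the probes $\sigma\pi_u$, one for each entry $\sigma$. Then all tables of the new family can be computed.*

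*Proof.* Index the new probes by their entries. Let $\sigma$ and $\sigma'$ start at $w$ and $w'$.

*One old and one new probe.* By Lemma 7, $D_{k\sigma}$ is the part of $D_{ku}$ in the class of $\sigma$. Also $D_{\sigma k}=-D_{k\sigma}$.

*One new probe with itself.* The series $w$ is an ancestor of some $k\in S-u$. The operation $\operatorname{AP}$ is unchanged by translating or negating its argument. So Lemma 4 gives

$$D_{\sigma\sigma}=\mathcal T(w,w)=\bigcup_{k\in S-u}\operatorname{AP}(D_{k\sigma}).\tag{6}$$

*Two distinct new probes.* Take vectors $t,t'$ from the classes of $\sigma,\sigma'$, and use (5) to compute

$$P=\{f\in\mathcal T(u,u): f-t'+t\in L_u\}.$$

These are the vectors of $\mathcal T(u,u)$ whose restriction to $E_B$ is $\sigma'-\sigma$. We need $D_{\sigma\sigma'}=\mathcal T(w,w')+\sigma'-\sigma$, which is a subset of $P$.

If a trek from $u$ to $u$ has its top in $B$, its vector is supported on $E_B$ and has zero boundary. Otherwise, its sides end with entries that start at some $y$ and $y'$. Its restriction to $E_B$ then has boundary $\mathbf 1_y-\mathbf 1_{y'}$, and the rest of its vector lies in $\mathcal T(y,y')$.

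Compare these boundaries with $\partial(\sigma'-\sigma)=\mathbf 1_w-\mathbf 1_{w'}$. If $w\ne w'$, they force $y=w$ and $y'=w'$, so $P=D_{\sigma\sigma'}$. If $w=w'$, then

$$P=\sigma'-\sigma+\bigcup_{y\in Y}\mathcal T(y,y)$$

for some set $Y$ containing $w$, and $P$ is centered at $\sigma'-\sigma$.

We do not yet know which case holds, but one rule covers both:

$$D_{\sigma\sigma'}=\begin{cases}P\cap(c+D_{\sigma\sigma})&\text{if }P\text{ is centered at }c,\\ P&\text{if }P\text{ is not centered.}\end{cases}\tag{7}$$

For $w=w'$, the intersection is $\sigma'-\sigma+\mathcal T(w,w)$, as required. For $w\ne w'$ and $P$ centered at $c$, Lemma 4 gives $P-c\subseteq\operatorname{AP}(P)\subseteq\mathcal T(w,w)$, so the intersection is all of $P$. □

## 5 Algorithm

Algorithm 1 combines these steps. To *group* a family of probes means to partition it by test (3), to regard each part as one vertex, and to keep one probe from each part. A probe kept in an earlier round is kept again.

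**Algorithm 1** Reconstruction from trek lags

**Input:** The sets $\widehat{\mathcal L}_{pq}$ and the tolerance $\omega$.
**Output:** A graph with estimated lags.

1. Compute the trek vectors and their estimated lags (Lemma 3).
2. Take the leaf edges as probes, with tables $D_{pq}=\mathcal T_{pq}$. Group them, and let $S$ be the resulting vertex set.
3. For each leaf probe $j$, let $i$ be the kept probe of its part. Output an edge from that part to the leaf, with lag $\hat\ell(\pi_j-\pi_i)$.
4. While $S\ne\emptyset$:
   - (a) Find a last $u\in S$ and its entries (Lemma 7).
   - (b) Replace the probe of $u$ by the probes of its entries, and compute their tables (Lemma 8).
   - (c) Group the probes, and let $S$ be the resulting vertex set.
   - (d) For each new probe $j$, let $i$ be the kept probe of its part. Output an edge from that part to $u$, with lag $\hat\ell(\pi_j-\pi_i)$.

The vector $\pi_j-\pi_i$ is the translation found in test (3). It is a trek vector between leaves, so step 1 supplies its estimated lag.

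**Theorem 1.** *Assume A1–A3, and let $R$ be any reduction of $G$. Algorithm 1 outputs a multigraph isomorphic to $\operatorname{core}(R)$, by an isomorphism that fixes the leaves. There is a shift of $\operatorname{core}(R)$ from which every output lag differs by at most $\omega$. The running time is polynomial in $n$ and the input size.*

*If $G$ is reduced, in particular if all adjacent series are joined at two or more lags, then $R=G$ and the shift vanishes on all observed series.*

*Proof.* By Lemma 2, the input also satisfies A2 and A3 for $R$, so we work in $R$. By Lemmas 3 and 6, step 2 yields the frontier $S_0$, with one probe per series and all tables.

We maintain the invariant that $S$ is a frontier with correct tables, and that $C(S)$ is both the set of core series not yet removed and the set of core series in $R_S$. Lemma 7 finds a last series $u$ and its entries. By Lemma 5, these entries are exactly the links into $u$. Lemma 8 computes the tables of the new probes, whose starting series form the frontier $S'$. Lemma 6 then groups them correctly. So every link into $u$ is output once, with its correct first vertex, and Lemma 5 restores the invariant. The loop therefore removes each core series exactly once.

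For a core series $x$, put $s_x=\ell(\pi_x)$, where $\pi_x$ is its kept probe. For a link $\sigma$ from $w$ to $u$, the output estimates

$$\ell(\sigma\pi_u-\pi_w)=\ell(\sigma)+s_u-s_w$$

to within $\omega$. The same holds for leaf edges, with $s=0$ on leaves. If $R=G$, the kept probe of an observed series is its own leaf edge, which has lag zero.

Let $N=\sum_{p,q}|\mathcal T_{pq}|$, which is at most the input size. There are at most $n$ rounds. Each table has at most $N$ vectors, and so each round has at most $nN$ entries. Every operation is a comparison or a linear algebra computation on the vectors from step 1, augmented as in (5). The running time is therefore polynomial. □

When $G$ is reduced and $\omega=0$, we also obtain the direct causes relative to the observed series. The paths from $p$ to $q$ with hidden interior are the concatenations of links through confounders, and the shifts cancel along them. So their lags are determined, however the pair is confounded.

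**Corollary 1.** *Let $G$ and $G'$ be $0$-separated lag graphs with the same observed series, in which every hidden series is a confounder. They have the same trek lags if and only if their reductions are isomorphic up to a shift, by an isomorphism that fixes the leaves.*

*Proof.* A core source cannot be pruned. Contracting an edge $a\to b$ keeps all remaining series core, since every path through $b$ from another vertex already passes through $a$. Hence each reduction equals its own core. If the trek lags agree, Theorem 1 with $\omega=0$ identifies both reductions with the same output. The converse follows from Lemma 2, because shifts preserve trek lags. □

**Example.** Let a hidden series have edges $a_1,a_2$ to $p$ and $b_1,b_2$ to $q$, and let $c_1,c_2$ be edges from $p$ to $q$. With $g=a_1-a_2$,

$$\mathcal T(p,p)=\{0,\pm g\},\qquad\mathcal T(p,q)=\{b_i-a_j\}\cup\{c_i,\ c_i\pm g\}.$$

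Modulo $g$ there are four classes, one for each edge into $q$. The two classes $\{c_i,c_i\pm g\}$ are translates of $\mathcal T(p,p)$, and their probes are grouped with $p$. The other two probes are grouped into a new vertex, the confounder.

**Discussion.** Neither A1 nor A2 can simply be dropped.

- *Separation.* Adding an edge parallel to a path, with the same total lag, changes no trek lag. So graphs that are not separated can imitate separated ones.
- *No feedback.* Suppose the series form a strongly connected graph whose cycle lags have greatest common divisor one. Closed walks at any vertex then realize all sufficiently large lags. Prefixing them to the two sides of a trek makes every integer a trek lag, whatever the graph.

Separation also has a cost. If $\Delta$ bounds the lags of all paths, then A2 requires $(6\omega+1)(|\mathcal T_{pq}|-1)\le2\Delta$. A graph with exponentially many trek vectors therefore satisfies A2 only with exponentially long lags.

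## 6 Performance Guarantees

We now obtain A3 from the process (1). Let $\Delta\ge1$ be a known integer bound on the lag of every path in $G$. The results of this section are theoretical, and we report no experiments.

### 6.1 Independence Oracle

**Theorem 2.** *Let $G$ be a $0$-separated lag graph. Let the mechanisms in (1) be measurable functions that do not use $X^v_{t-1}$. Assume that $X^p_t$ and $X^q_{t+\nu}$ are dependent for every $\nu\in\mathcal L_{pq}$. Then $d^2(2\Delta+1)$ unconditional independence queries yield the conclusion of Theorem 1 with $\omega=0$.*

*Proof.* The variable $X^p_t$ is a function of the noises $\epsilon^v_{t-\ell(\alpha)}$, where $\alpha$ runs over the paths from a series $v$ to $p$. If $\nu\notin\mathcal L_{pq}$, then $X^p_t$ and $X^q_{t+\nu}$ use disjoint sets of noises and are independent. So querying all $|\nu|\le\Delta$ returns $\mathcal L_{pq}$ exactly. □

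The dependence assumption is the unconditional part of faithfulness.

### 6.2 Autocorrelation and Finite Samples

With self-links, exact independence may fail at every lag. Under fading memory, however, strong dependence occurs only near trek lags.

Assume that all mechanisms take values in $[0,1]$ and that, for some $0<\rho<1$ and constants $\lambda_e\ge0$,

$$|F_v(x,y,\epsilon)-F_v(x',y',\epsilon)|\le\rho|x-x'|+\sum_{e\text{ into }v}\lambda_e|y_e-y'_e|.\tag{8}$$

Iterating the contractions in topological order gives a unique stationary solution of (1), as a function of present and past noise. Put

$$\Gamma=\max_{p\in O}\ \sum_{\alpha\text{ ending at }p}(1-\sqrt\rho)^{-|\alpha|-1}\prod_{e\in\alpha}\lambda_e,$$

where $|\alpha|$ is the number of edges of $\alpha$. This constant does not depend on the lags.

Fix a $1$-Lipschitz map $\phi$ from $[0,1]$ into the unit ball of a separable Hilbert space, and define

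$$\delta_{pq}(\nu)=\big\|\mathbb E[\phi(X^p_0)\otimes\phi(X^q_\nu)]-\mathbb E\phi(X^p_0)\otimes\mathbb E\phi(X^q_0)\big\|.$$

Its square is the Hilbert–Schmidt independence criterion [Gretton *et al.*, 2005]. Let $\hat\delta_{pq}(\nu)$ be obtained by replacing each of the three expectations by its time average over $t=1,\dots,T$. This uses one record of length $T+2\Delta$.

**Theorem 3.** *Let the mechanisms take values in $[0,1]$ and satisfy (8). Assume that $\delta_{pq}(\nu)\ge\kappa>0$ for all $\nu\in\mathcal L_{pq}$, and that $G$ is an $\omega$-separated lag graph. Let $0<\eta<1$, and suppose that*

$$\omega\ge\frac{2\ln(4\Gamma^2/\kappa)}{\ln(1/\rho)},\qquad T\ge\frac{2048\,\Gamma^2}{\kappa^2}\ln\frac{8d^2\Delta}{\eta}.$$

*Then, with probability at least $1-\eta$, the sets $\widehat{\mathcal L}_{pq}=\{\nu:|\nu|\le\Delta,\ \hat\delta_{pq}(\nu)\ge\kappa/2\}$ satisfy A3, and the conclusion of Theorem 1 holds.*

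*Proof.* **Influences.** In the graph of all variables $X^v_t$, give weight $\rho$ to each self-link and weight $\lambda_e$ to each copy of $e$. The weight of a path is the product of its edge weights. Let $I_p(v,j)$ be the total weight of the paths from $X^v_{t-j}$ to $X^p_t$. By (8) and induction, changing $\epsilon^v_{t-j}$ changes $X^p_t$ by at most $I_p(v,j)$.

Such a path consists of a path $\alpha$ of $G$ with self-links inserted at its $|\alpha|+1$ vertices. Hence the paths ending at $X^p_t$ have total weight at most $\Gamma$, even when self-links are given the larger weight $\sqrt\rho$. In particular, $\sum_{v,j}I_p(v,j)\le\Gamma$.

**Decay.** Reveal the independent noise variables one at a time, and consider the Doob martingales of $\phi(X^p_0)$ and $\phi(X^q_\nu)$. Each increment has norm at most the influence of the revealed noise. Tensor products of increments at different steps have mean zero. Therefore

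$$\delta_{pq}(\nu)\le\sum_{v,j}I_p(v,j)\,I_q(v,j+\nu).$$

The right side sums over pairs of paths with a common start. If these paths have $m$ and $m'$ self-links, then $\nu-(m'-m)\in\mathcal L_{pq}$. So if $\nu$ is farther than $\omega$ from every trek lag, each pair has $m+m'>\omega$. Using $\rho^{m+m'}\le\rho^{\omega/2}(\sqrt\rho)^{m+m'}$, we get

$$\delta_{pq}(\nu)\le\rho^{\omega/2}\Gamma^2\le\kappa/4.$$

**Estimation.** We use the following inequality [Pinelis, 1994, Theorem 3.5]. If the increments of a martingale in a separable Hilbert space have norms at most $c_i$, then its deviation from its initial value reaches $x$ with probability at most $2\exp(-x^2/(2\sum_ic_i^2))$.

For each of our time averages, the influence bounds give $c_i\le2\Gamma/T$ and $\sum_ic_i\le2\Gamma$. Hence $\sum_ic_i^2\le4\Gamma^2/T$. There are at most $d^2(2\Delta+1)+d\le4d^2\Delta$ averages. By the choice of $T$, all are within $\kappa/16$ of their means with probability at least $1-\eta$.

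On that event, $|\hat\delta_{pq}(\nu)-\delta_{pq}(\nu)|\le3\kappa/16$ for all $p,q$ and $|\nu|\le\Delta$. So every trek lag passes the threshold, and no lag farther than $\omega$ from all trek lags does. □

The assumptions on $\kappa$ and $\omega$ are compatible. For example, take $\phi(x)=x$ and linear mechanisms with positive coefficients and nondegenerate noise. The covariance at a trek lag is then at least the noise variance at the top times the product of the coefficients along the trek. So $\kappa$ and $\omega$ can be fixed before the lags are drawn, and Lemma 1 applies.

## 7 Conclusion

In feedback-free time series with separated lags, trek lags determine the core of the reduced graph. When adjacent series are joined at multiple lags, this recovers every confounder and every link among confounders and observed series, with lags up to a shift of the hidden clocks. Under the assumptions of Section 6, quadratically many unconditional tests suffice, and the mechanisms may be nonlinear. Two questions remain open: whether conditional tests can recover hidden structure in the presence of feedback, and how much of the core survives when some trek lags collide.

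## References

[Choi *et al.*, 2011] M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *Journal of Machine Learning Research*, 12, 2011.

[Entner and Hoyer, 2010] D. Entner and P. O. Hoyer. On causal discovery from time series data using FCI. In *PGM*, 2010.

[Etesami *et al.*, 2016] J. Etesami, N. Kiyavash, and T. Coleman. Learning minimal latent directed information polytrees. *Neural Computation*, 28, 2016.

[Geiger *et al.*, 2015] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. In *ICML*, 2015.

[Gerhardus, 2024] A. Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. *The Annals of Statistics*, 52, 2024.

[Gerhardus and Runge, 2020] A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. In *NeurIPS*, 2020.

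[Gerhardus *et al.*, 2023] A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad, and J. Runge. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv:2310.05526, 2023.

[Gretton *et al.*, 2005] A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. In *ALT*, 2005.

[Gutkin and Smilansky, 2001] B. Gutkin and U. Smilansky. Can one hear the shape of a graph? *Journal of Physics A*, 34, 2001.

[Hochsprung *et al.*, 2025] T. Hochsprung, J. Runge, and A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076, 2025.

[Kurasov and Nowaczyk, 2005] P. Kurasov and M. Nowaczyk. Inverse spectral problem for quantum graphs. *Journal of Physics A*, 38, 2005.

[Malinsky and Spirtes, 2018] D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. In *ACM SIGKDD Workshop on Causal Discovery*, 2018.

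[Markham and Grosse-Wentrup, 2020] A. Markham and M. Grosse-Wentrup. Measurement dependence inducing latent causal models. In *UAI*, 2020.

[Mastakouri *et al.*, 2021] A. A. Mastakouri, B. Schölkopf, and D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. In *ICML*, 2021.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22, 1994.

[Salehkaleybar *et al.*, 2018] S. Salehkaleybar, J. Etesami, N. Kiyavash, and K. Zhang. Learning vector autoregressive models with latent processes. In *AAAI*, 2018.

[Sepehr and Materassi, 2019] F. Sepehr and D. Materassi. An algorithm to learn polytree networks with hidden nodes. In *NeurIPS*, 2019.

[Sullivant *et al.*, 2010] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *The Annals of Statistics*, 38, 2010.

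[Tao and Vu, 2006] T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[Textor *et al.*, 2015] J. Textor, A. Idelberger, and M. Liśkiewicz. Learning from pairwise marginal independencies. In *UAI*, 2015.

[Xia *et al.*, 2025] Y. Xia, Y. Ren, H. Cheng, H. Zhang, J. Guan, M. Xu, and S. Zhou. Efficient constraint-based window causal graph discovery in time series with multiple time lags. In *IJCAI*, 2025.
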